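\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dn}[1]{\lVert #1\rVert_{\calD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\hat\widehat

\title{Gradient Descent Agnostically Learns a Single ReLU Neuron\\ to Risk $\opt+O(\opt^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

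\begin{document}
\maketitle

\begin{abstract}
We study how close unmodified gradient descent on the empirical square loss comes to the risk $\opt$ of the best single neuron when the labels are arbitrary. For ReLU, Frei, Cao and Gu proved a bound of $O(\opt^{1/2})+\eps$, and later work obtained $C\cdot\opt+\eps$ for a constant $C>1$. We show that the leading constant is one: gradient descent from the origin reaches risk $\opt+O(\opt^2/\E[y^2])+\eps$ with $O(1/\eps)$ samples and $O(\log(1/\eps))$ iterations. The result holds under the marginal spread condition together with an anti-concentration condition, and in particular for isotropic log-concave inputs. The quadratic term is optimal, in that no efficient statistical query algorithm, proper or improper, achieves $\opt+o(\opt^2)+\eps$. For strictly increasing activations whose slopes vary by a factor $\kappa$, we show that the distribution-free approximation ratio of gradient descent is exactly $(\kappa+\kappa^{-1})^2/4$, improving on $12\kappa^3+2$. If the activation is also smooth, the inputs satisfy a fourth moment condition, and $\opt$ is below a constant, then gradient descent reaches $\opt+\eps$.
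\end{abstract}

\section{Introduction}
Let $\calD$ be an unknown distribution of pairs $(x,y)\in\R^d\times\R$, and let $\sigma$ be a non-decreasing Lipschitz activation. The population risk of the neuron $f_w(x)=\sigma(w^\top x)$ is
\[
F(w):=\tfrac12\,\E_{(x,y)\sim\calD}\big[(\sigma(w^\top x)-y)^2\big].
\]
In agnostic learning nothing is assumed about how $y$ depends on $x$, and the learner is compared with one of the benchmarks
\[
\opt:=\inf_{w\in\R^d}F(w),\qquad \opt_1:=\min_{\norm w\le1}F(w)\ \ge\ \opt .
\]
Frei, Cao and Gu~\cite{fcg} analyzed the most direct algorithm for this problem, which is gradient descent on the empirical risk with a fixed step size, started at the origin. For strictly increasing activations with slopes in $[\gamma,L]$ they proved risk $(12L^3/\gamma^3+2)\opt_1+\eps$. For ReLU they proved $O(\opt_1^{1/2})+\eps$ under a marginal spread condition. They asked whether gradient descent has a better dependence on the optimal risk, and whether $\opt_1+\eps$ is possible for activations such as the sigmoid.

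The ReLU bound has since been improved to $C\cdot\opt+\eps$ for well-behaved marginals~\cite{dgkks,dktz,atv,wzdd}. Risk $\opt+\eps$ is intractable even for Gaussian inputs~\cite{gkk,dkz,dkr}, and the known way to bring $C$ down to $1+\tau$ is an approximation scheme whose running time is polynomial only for fixed $\tau$. We show that gradient descent does much better than these results suggest. Its approximation ratio tends to one as the relative error $\opt/\E[y^2]$ of the best neuron tends to zero, and it does so at the best rate available to efficient statistical query (SQ) algorithms.

Our results are the following.
\begin{enumerate}[1)]
\item \textbf{ReLU activation} (Theorem~\ref{thm:relu}). Under marginal spread and anti-concentration, every iterate after the first $O(\log(1/\eps))$ satisfies
\[
F(w_t)\le\opt+O\!\left(\frac{\opt^2}{\E[y^2]}\right)+\eps .
\]
The hidden constant is absolute for isotropic log-concave inputs. Under the assumptions of~\cite{fcg} alone, we obtain $O(\opt)+\eps$. In both cases the sample size is $O(\eps^{-1})$, compared with $O(\eps^{-4})$ in~\cite{fcg}.

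\item \textbf{Strictly increasing activations} (Theorem~\ref{thm:inc}). Let $\kappa=L/\gamma$. For every bounded distribution, gradient descent achieves approximation ratio arbitrarily close to $(\kappa+\kappa^{-1})^2/4$. For smooth activations and inputs with bounded kurtosis, it achieves $\opt_1+\eps$ whenever $\opt_1$ is below a threshold independent of $\eps$ and $d$.

\item \textbf{Lower bounds} (Theorems~\ref{thm:sq} and~\ref{thm:gdlb}). Both ReLU bounds give the optimal order of excess risk for efficient SQ algorithms. The ratio $(\kappa+\kappa^{-1})^2/4$ is optimal for gradient descent.
\end{enumerate}

\section{Related work}
We describe the closest results here. Further comparisons follow the theorems in Section~\ref{sec:agnostic} and are tabulated in Appendix~\ref{app:compare}.

\smallskip\noindent\textbf{Agnostic learning:}
For ReLU with Gaussian inputs, Goel, Karmalkar and Klivans~\cite{gkk} obtained risk $O(\opt^{2/3})+\eps$. Diakonikolas et al.~\cite{dgkks} obtained $O(\opt)+\eps$ for isotropic log-concave inputs through a convex surrogate, and Wang et al.~\cite{wzdd} extended this to a class that includes discrete and heavy-tailed marginals. For gradient descent on the square loss, constant-factor guarantees are due to Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{dktz} for well-behaved marginals, and to Awasthi, Tang and Vijayaraghavan~\cite{atv} for ReLUs with moderate bias. Guo and Vijayaraghavan~\cite{gv} handle arbitrary bias under the Gaussian with a different algorithm. An improper approximation scheme appears in~\cite{dgkks}, and a proper scheme for biased ReLUs is the subject of the recent preprint~\cite{ptas}. For bi-Lipschitz activations, Gollakota et al.~\cite{ggks} showed that the convex surrogate has ratio $\kappa$.

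On the negative side, risk $\opt+\eps$ for Gaussian ReLU regression is hard under assumptions on noisy parities~\cite{gkk} or lattices~\cite{dkr}, and unconditionally in the SQ model~\cite{dkz}. Without assumptions on the marginal, every constant factor is hard~\cite{dkmr}.

\smallskip\noindent\textbf{Teacher network:}
When $\E[y|x]$ is itself a neuron, risk $\opt+\eps$ is achieved by GLMtron~\cite{kkks} and by gradient descent~\cite{fcg}. Mei, Bai and Montanari~\cite{mbm} analyzed the landscape of such models for smooth activations. Yehudai and Shamir~\cite{ys} introduced the marginal spread condition and proved linear convergence without noise. The excess risk in Theorem~\ref{thm:relu}, and the threshold in Theorem~\ref{thm:inc}(b), are stated in terms of the distance from $\E[y|x]$ to the best neuron. These results therefore include teacher networks with bounded labels as the case of distance zero.

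\section{Agnostic learning setting}\label{sec:agnostic}
Given i.i.d.\ samples $(x_i,y_i)_{i\le n}$, let $\hat F(w)=\frac1{2n}\sum_i(\sigma(w^\top x_i)-y_i)^2$. The algorithm throughout is
\begin{equation}\label{eq:gd}
w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\hat F(w_t),\qquad
\nabla\hat F(w):=\frac1n\sum_{i=1}^n(\sigma(w^\top x_i)-y_i)\,\sigma'(w^\top x_i)\,x_i .
\end{equation}
We write $\nabla F(w)$ for the expectation of $\nabla\hat F(w)$. For ReLU we use $\sigma'(z)=\ind(z\ge0)$. As in~\cite{fcg}, we assume $\norm x\le B_X$ and $|y|\le B_Y$ almost surely; Remark~\ref{rem:unbounded} relaxes this for ReLU. The Euclidean norm is $\norm\cdot$, the $L^2(\calD)$ norm is $\dn\cdot$, and $C$ denotes an absolute constant that may change between occurrences.

The first two assumptions are those of~\cite{fcg}, one for each type of activation.

\begin{assumption}\label{as:act}
The activation is non-decreasing and $L$-Lipschitz. On $[-2B_X,2B_X]$, its difference quotients and the values $\sigma'(z)$ used in~\eqref{eq:gd} lie in $[\gamma,L]$, where $\gamma>0$. We set $\kappa:=L/\gamma$ and $\Gamma:=(\kappa+\kappa^{-1})/2$.
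\end{assumption}

\begin{assumption}[Marginal spread]\label{as:spread}
We have $d\ge2$, and the projection of $x$ on every two-dimensional subspace has density at least $\beta>0$ on the centered disc of radius $\alpha>0$. We set $\mu:=\alpha^4\beta/15$, $\Lambda:=\lambda_{\max}(\E[xx^\top])$ and $K:=\Lambda/\mu$.
\end{assumption}

Under marginal spread, $\E[(u^\top x)^2]\ge\pi\alpha^4\beta/4\ge\mu$ for every unit vector $u$. Hence $\mu\le\Lambda\le B_X^2$ and $d\le B_X^2/\mu$. The third assumption limits the mass near the kink of the ReLU.

\begin{assumption}[Anti-concentration]\label{as:wedge}
There is $U\ge\mu$ such that for all $v\ne0$, all $w$, and all unit vectors $u$,
\[
\E\Big[(u^\top x)^2\,\big|\ind(w^\top x\ge0)-\ind(v^\top x\ge0)\big|\Big]\le U\,\frac{\norm{w-v}}{\norm v}.
\]
\end{assumption}

We will use this inequality only when $v$ is the risk minimizer. It holds for every bounded distribution whose one-dimensional marginals have uniformly bounded densities. Isotropic log-concave distributions satisfy Assumptions~\ref{as:spread} and~\ref{as:wedge} with absolute constants. Both statements are checked in Appendix~\ref{app:rest}.

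Let $\bar y(x):=\E[y|x]$. In each theorem below, $v$ is a minimizer of the risk, and we define
\[
e:=f_v-\bar y,\qquad a:=\dn e .
\]
Since $2F(v)=a^2+\E[\mathrm{Var}(y|x)]$, we always have $a^2\le2F(v)$. We can now state our two upper bounds, of which the second is the main result.

\begin{theorem}\label{thm:inc}
Let $\sigma$ satisfy Assumption~\ref{as:act}, let $v$ minimize $F$ over the unit ball, and put $Q:=|\sigma(0)|+2LB_X+B_Y$. Let $\hat w$ have the least empirical risk among the iterates $w_t$ with $t<T$ and $\norm{w_t}\le2$. Fix $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\tau\in(0,1]$ and $\eta\le\tau/(2\Gamma L^2B_X^2)$, then with probability at least $1-\delta$,
\[
F(\hat w)\le(1+\tau)\,\Gamma^2\,\opt_1+\frac{\Gamma}{\eta T}+C\,\Gamma^2Q^2\sqrt{\frac{\log(2/\delta)}n}.
\]
\item Suppose also that $\sigma$ has an $M$-Lipschitz derivative on $[-2B_X,2B_X]$, that $\E[(u^\top x)^4]\le h^4\,\E[(u^\top x)^2]^2$ for all $u$, and that $3\kappa Mh^2a\le\gamma^2$. Let $\eta\le\eps/(12\kappa Q^2L^2B_X^2)$, $T\ge12\kappa/(\eta\eps)$ and $n\ge C'\eps^{-2}\log(2/\delta)$, where $C'$ is polynomial in $\kappa,L,M,Q,B_X$. Then with probability at least $1-\delta$,
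\[
F(\hat w)\le\opt_1+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:relu}
Let $\sigma$ be ReLU and let Assumption~\ref{as:spread} hold. Then $F$ has a minimizer $v$ over $\R^d$. Fix $\eps\in(0,B_Y^2]$, $\delta\in(0,1)$ and a step size $\eta\le\mu/\Lambda^2$, and let
\[
n\ge CK^3\,\frac{B_X^4}{\mu^2}\cdot\frac{B_Y^2}{\eps}\,\big(d+\log(2/\delta)\big),\qquad
T=\frac2{\eta\mu}\log\frac{16KB_Y^2}{\eps}.
\]
With probability at least $1-\delta$, the following hold for all $t\ge T$.
\begin{enumerate}[(a)]
\item $F(w_t)\le\opt+CK^4a^2+\eps\le(1+2CK^4)\,\opt+\eps$.
\item If Assumption~\ref{as:wedge} also holds, then with $C_1=CK^4(U/\mu)^2$ and the convention $0/0=0$,
\[
F(w_t)\ \le\ \opt+C_1\frac{a^4}{\E[\bar y^2]}+\eps\ \le\ \opt+4C_1\frac{\opt^2}{\E[y^2]}+\eps .
\]
\end{enumerate}
\end{theorem}

The final bounds in Theorem~\ref{thm:relu} increase with $\opt$, so they also hold for the benchmark $\opt_1$ of~\cite{fcg}. Part (a) is a modest extension of~\cite{dktz}, which additionally assumes isotropy, bounded densities and exponential tails. Part (b) gives approximation ratio $1+O(\opt/\E[y^2])$, which is never more than a constant because $\opt\le F(0)=\E[y^2]/2$. To our knowledge, earlier fully polynomial guarantees for these marginals and arbitrary labels all have a leading constant bounded away from one. The scheme of~\cite{dgkks} reaches ratio $1+\tau$ in time $d^{\mathrm{poly}(1/\tau)}$, so for $\E[y^2]=1$ it would need time $d^{\mathrm{poly}(1/\opt)}$ to match part (b). On the other hand, we have not optimized the dependence of $n$ on $d$, which is worse than the nearly linear dependence in~\cite{dktz,wzdd}.

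In Theorem~\ref{thm:inc}(a), the ratio $\Gamma^2$ equals one at $\kappa=1$ and grows like $\kappa^2/4$. It is below the ratio $\kappa$ proved for the convex surrogate in~\cite{ggks} when $1<\kappa\le3$, and above it for large $\kappa$. The condition on $a$ in part (b) holds whenever $\opt_1\le\gamma^4/(18\kappa^2M^2h^4)$. In that range, and under the fourth moment condition, part (b) answers the question of~\cite{fcg} affirmatively for the sigmoid, tanh and softplus.

The rest of this section proves the two theorems. Both proofs use the identity
\begin{equation}\label{eq:excess}
F(w)-F(v)=\tfrac12\dn{f_w-f_v}^2+\E[e\,(f_w-f_v)],
\end{equation}
which follows by expanding the square and conditioning on $x$. Constant-factor analyses treat $e$ as an arbitrary function of small norm. The gain in Theorems~\ref{thm:inc}(b) and~\ref{thm:relu}(b) comes from charging $e$ only for the error made in linearizing the neuron.

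\subsection{Strictly increasing activations}
We follow the distance to $v$, as in~\cite{kkks,fcg}. Their stopping argument takes the following form.

\begin{fact}\label{fact:stop}
Let $\norm v\le1$ and $\mathcal G\subset\R^d$. Suppose that $\norm{w_{t+1}-v}^2<\norm{w_t-v}^2-1/T$ whenever $\norm{w_t-v}\le1$ and $w_t\notin\mathcal G$. Then some $w_t$ with $t<T$ lies in $\mathcal G$ and has $\norm{w_t}\le2$.
\end{fact}

Indeed, the squared distance starts at no more than one, decreases until the first visit to $\mathcal G$, and cannot lose more than $1/T$ on $T$ occasions.

We also need a standard Rademacher bound~\cite[Theorem 26.5, Lemmas 26.9 and 26.10]{ssbd}. If $\ell(z;x,y)$ is bounded in absolute value by $H$ and is $H'$-Lipschitz in $z\in[-2B_X,2B_X]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rad}
\sup_{\norm w\le2}\Big|\frac1n\sum_i\ell(w^\top x_i;x_i,y_i)-\E\,\ell(w^\top x;x,y)\Big|\le C\,\frac{H'B_X+H\sqrt{\log(2/\delta)}}{\sqrt n}.
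\end{equation}
Finally, for $\norm w\le2$, Assumption~\ref{as:act} allows us to write
\begin{equation}\label{eq:m}
\sigma'(w^\top x)\,(w-v)^\top x=m(x)\,\big(f_w(x)-f_v(x)\big),\qquad m(x)\in[\kappa^{-1},\kappa].
\end{equation}
Here $m$ is a derivative divided by a difference quotient, and we take $m=1$ if $w^\top x=v^\top x$. The next lemma is an instance of the argument behind Kantorovich's inequality.

\begin{lemma}\label{lem:kant}
If $\norm w\le2$, then $\ip{\nabla\hat F(w)}{w-v}\ge\Gamma^{-1}\hat F(w)-\Gamma\hat F(v)$.
\end{lemma}
\begin{proof}
Fix a sample point and put $r=f_w(x)-y$ and $r_*=f_v(x)-y$. By~\eqref{eq:m}, its contribution to the inner product is $mr(r-r_*)$. Young's inequality gives $mrr_*\le m^2r^2/(2\Gamma)+\Gamma r_*^2/2$, so
\[
mr(r-r_*)\ge\frac{2\Gamma m-m^2}{2\Gamma}\,r^2-\frac\Gamma2\,r_*^2\ge\frac{r^2}{2\Gamma}-\frac\Gamma2\,r_*^2 .
\]
The last step uses $2\Gamma m-m^2-1=(\kappa-m)(m-\kappa^{-1})\ge0$. Now average over the sample.
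\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}(a)]
Jensen's inequality gives $\norm{\nabla\hat F(w)}^2\le2L^2B_X^2\hat F(w)$ for $\norm w\le2$. If $\norm{w_t-v}\le1$, then by Lemma~\ref{lem:kant} and $1-\tau/2\ge1/(1+\tau)$,
\begin{align*}
\norm{w_t-v}^2-\norm{w_{t+1}-v}^2
&\ge2\eta\Big[(\Gamma^{-1}-\eta L^2B_X^2)\hat F(w_t)-\Gamma\hat F(v)\Big]\\
&\ge\frac{2\eta}{(1+\tau)\Gamma}\Big[\hat F(w_t)-(1+\tau)\Gamma^2\hat F(v)\Big].
\end{align*}
This exceeds $1/T$ when the last bracket exceeds $\Gamma/(\eta T)$. Fact~\ref{fact:stop} therefore gives $\hat F(\hat w)\le(1+\tau)\Gamma^2\hat F(v)+\Gamma/(\eta T)$. To finish, apply~\eqref{eq:rad} to the square loss, with $H=Q^2/2$ and $H'=QL$, at both $\hat w$ and $v$.
\end{proof}

For smooth activations, the inner product controls the excess risk itself.

\begin{lemma}\label{lem:smooth}
Under the hypotheses of Theorem~\ref{thm:inc}(b), if $\norm w\le2$ and $F(w)\ge F(v)$, then
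\[
\ip{\nabla F(w)}{w-v}\ge\frac{F(w)-F(v)}{3\kappa}.
\]
\end{lemma}
\begin{proof}
Put $\phi=f_w-f_v$. By~\eqref{eq:m}, the inner product is $I=\E[m\phi(\phi+e)]$.

Suppose first that $\dn\phi\ge2\kappa a$. Since $\phi(\phi+e)\ge(\phi^2-e^2)/2$,
\[
I\ge\frac{\dn\phi^2}{2\kappa}-\frac{\kappa a^2}2\ge\frac{3\dn\phi^2}{8\kappa}.
\]
By~\eqref{eq:excess}, $F(w)-F(v)\le\dn\phi^2/2+a\dn\phi\le\dn\phi^2$, which settles this case.

Suppose next that $\dn\phi<2\kappa a$, so that $\dn{\phi+e}\le3\kappa a$. By~\eqref{eq:excess},
\[
I=F(w)-F(v)+\tfrac12\dn\phi^2+\E[(\phi+e)(m\phi-\phi)].
\]
Let $\Delta=(w-v)^\top x$. Taylor's theorem at $w^\top x$ gives $|m\phi-\phi|\le M\Delta^2/2$. The moment condition and $|\Delta|\le|\phi|/\gamma$ then give $\dn{m\phi-\phi}\le Mh^2\dn\phi^2/(2\gamma^2)$. By Cauchy--Schwarz and $3\kappa Mh^2a\le\gamma^2$, the last expectation is at least $-\dn\phi^2/2$. Hence $I\ge F(w)-F(v)\ge0$, which implies the claim.
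\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}(b)]
Apply~\eqref{eq:rad} to the square loss and to $\ell(z;x,y)=(\sigma(z)-y)\sigma'(z)(z-v^\top x)$. The latter has $H=3QLB_X$ and $H'=3B_X(L^2+QM)+QL$. With probability at least $1-\delta$, for all $\norm w\le2$,
\[
|\hat F(w)-F(w)|\le\frac\eps4,\qquad|\ip{\nabla\hat F(w)-\nabla F(w)}{w-v}|\le\frac\eps{12\kappa}.
\]
If $\norm{w_t-v}\le1$ and $F(w_t)>F(v)+\eps/2$, then Lemma~\ref{lem:smooth} gives $\ip{\nabla\hat F(w_t)}{w_t-v}>\eps/(12\kappa)$. Since $\norm{\nabla\hat F(w_t)}\le QLB_X$,
\[
\norm{w_t-v}^2-\norm{w_{t+1}-v}^2>\frac{\eta\eps}{6\kappa}-\eta^2Q^2L^2B_X^2\ge\frac{\eta\eps}{12\kappa}\ge\frac1T .
\]
By Fact~\ref{fact:stop}, one of the candidates for $\hat w$ has risk at most $F(v)+\eps/2$. Selecting by empirical risk costs at most another $\eps/2$.
\end{proof}

\subsection{ReLU activation}
For a reference vector $u$, let $g_u$ be the gradient we would see if the labels were $f_u(x)$. The population gradient splits as $\nabla F=g_v+N$, where
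\[
g_u(w):=\E[(f_w-f_u)\,\sigma'(w^\top x)\,x],\qquad N(w):=\E[e\,\sigma'(w^\top x)\,x].
\]
We treat $g_v$, $N$ and the sampling error in turn. We will repeatedly use the bounds
\begin{equation}\label{eq:cs}
\norm{\E[\psi(x)x]}\le\sqrt\Lambda\,\dn\psi,\qquad\dn{f_w-f_u}\le\sqrt\Lambda\,\norm{w-u}.
\end{equation}
The first lemma is a version of the noiseless contraction of Yehudai and Shamir~\cite{ys}.

\begin{lemma}\label{lem:contract}
If $w^\top u\ge0$, then $\ip{g_u(w)}{w-u}\ge\mu\norm{w-u}^2$, and for $\eta\le\mu/\Lambda^2$,
\[
\norm{w-\eta g_u(w)-u}\le(1-\eta\mu/2)\norm{w-u}.
\]
\end{lemma}
\begin{proof}
The integrand of $\ip{g_u(w)}{w-u}$ is nonnegative, and it equals $((w-u)^\top x)^2$ on the cone $\{w^\top x\ge0,\ u^\top x\ge0\}$. In a plane containing $w$ and $u$, this cone contains a quarter of the disc of radius $\alpha$. This is also true if $w$ or $u$ is zero. In coordinates along the edges of the quarter disc,
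\[
\int zz^\top dz=\frac{\alpha^4}4\begin{pmatrix}\pi/4&1/2\\1/2&\pi/4\end{pmatrix}\succeq\frac{(\pi-2)\alpha^4}{16}I\succeq\frac{\alpha^4}{15}I .
\]
This proves the first claim. By~\eqref{eq:cs}, $\norm{g_u(w)}\le\Lambda\norm{w-u}$. The step therefore multiplies the squared distance by at most $1-2\eta\mu+\eta^2\Lambda^2\le1-\eta\mu\le(1-\eta\mu/2)^2$.
\end{proof}

Taking $u=0$ gives $\dn{f_w}^2\ge\mu\norm w^2$. So the continuous function $F$ is coercive and has a minimizer $v$. Comparing $v$ with the origin gives $a\le\dn{\bar y}$, and hence
\begin{equation}\label{eq:vnorm}
\norm v\le\frac{a+\dn{\bar y}}{\sqrt\mu}\le\frac{2B_Y}{\sqrt\mu}.
\end{equation}

The next lemma is the key step. The direct bound on the noise term is $\norm{N(w)}\le a\sqrt\Lambda$. But $N$ vanishes at $v$ by optimality, so only inputs on which $w$ and $v$ have different signs contribute. Up to a term that the contraction absorbs, this replaces $a$ by $a^2$. Isolating the region near the boundary is in the spirit of localization~\cite{abl,daniely,dgkks}; here it occurs only in the analysis. Define
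\[
b:=\begin{cases}\min\Big\{a\sqrt\Lambda,\ \dfrac{2Ua^2}{\mu\norm v}\Big\}&\text{if Assumption~\ref{as:wedge} holds and }v\ne0,\\[2mm] a\sqrt\Lambda&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:noise}
For every $w$, with $D=\norm{w-v}$,
\[
\norm{N(w)}\le\frac{\mu D}8+b,\qquad F(w)-F(v)\le\Lambda D^2+\frac{b^2}\mu .
\]
\end{lemma}
\begin{proof}
We prove the first inequality together with
\begin{equation}\label{eq:cross}
\E[e\,(f_w-f_v)]\le D\,(\mu D/8+b).
\end{equation}
If $b=a\sqrt\Lambda$, both follow from~\eqref{eq:cs} and Cauchy--Schwarz. So suppose that Assumption~\ref{as:wedge} holds, $v\ne0$, and $b=2Ua^2/(\mu\norm v)$.

Let $A_w$ be the event $\sigma'(w^\top x)\ne\sigma'(v^\top x)$, and let
\[
\rho_w:=f_w-f_v-\sigma'(v^\top x)\,(w-v)^\top x .
\]
Outside $A_w$ we have $\rho_w=0$, and on $A_w$ we have $|\rho_w|=|w^\top x|\le|(w-v)^\top x|$. Assumption~\ref{as:wedge} gives $\dn{\rho_w}\le D\sqrt{UD/\norm v}$, so
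\begin{equation}\label{eq:lin}
\big|\E[e\,(f_w-f_v)]-\ip{N(v)}{w-v}\big|=|\E[e\rho_w]|\le aD\sqrt{UD/\norm v}.
\end{equation}
By~\eqref{eq:excess}, $F(w)-F(v)=\ip{N(v)}{w-v}+o(D)$ as $w\to v$. Since $v$ is an unconstrained minimizer, $N(v)=0$. Thus, for every unit vector $u$,
\begin{equation}\label{eq:N}
u^\top N(w)=\E\big[e\,(\sigma'(w^\top x)-\sigma'(v^\top x))\,u^\top x\big]\le a\,\E[(u^\top x)^2\ind(A_w)]^{1/2}\le a\sqrt{UD/\norm v}.
\end{equation}
Now $a\sqrt{UD/\norm v}=2\sqrt{(\mu D/8)\,b}\le\mu D/8+b$. Substituting this in~\eqref{eq:N} and~\eqref{eq:lin} proves the first inequality and~\eqref{eq:cross}.

Finally, \eqref{eq:excess}, \eqref{eq:cross} and $bD\le\mu D^2/4+b^2/\mu$ give $F(w)-F(v)\le(\Lambda/2+3\mu/8)D^2+b^2/\mu$. The second inequality follows from $\mu\le\Lambda$.
\end{proof}

Because $\sigma'$ is discontinuous, \eqref{eq:rad} does not apply to the gradient. We use the following bound, whose proof is in Appendix~\ref{app:rest}.

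\begin{lemma}\label{lem:sample}
Let $\omega=C\sqrt{(d+\log(2/\delta))/n}$. With probability at least $1-\delta$, for all $w\in\R^d$,
\[
\norm{\nabla\hat F(w)-\nabla F(w)}\le\omega\,\big(B_X^2\norm w+B_XB_Y\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
We work on the event of Lemma~\ref{lem:sample}. The choice of $n$ ensures $\omega B_X^2\le\mu/8$. Put $\zeta:=\omega(B_X^2\norm v+B_XB_Y)$ and $s:=b+\zeta$. Lemmas~\ref{lem:noise} and~\ref{lem:sample} give, for all $w$,
\begin{equation}\label{eq:pert}
\norm{\nabla\hat F(w)-g_v(w)}\le\frac\mu4\norm{w-v}+s .
\end{equation}
Let $D_t=\norm{w_t-v}$. We claim that for all $t$,
\begin{equation}\label{eq:dist}
D_t\le\exp(-\eta\mu t/4)\norm v+28Ks/\mu .
\end{equation}

Suppose first that $\norm v\ge4s/\mu$. If $D_t\le\norm v$, then $2w_t^\top v\ge\norm{w_t}^2\ge0$. Lemma~\ref{lem:contract} and~\eqref{eq:pert} then yield
\[
D_{t+1}\le(1-\eta\mu/4)D_t+\eta s\le\norm v .
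\]
Since $D_0=\norm v$, this recursion holds for every $t$. It gives $D_t\le\exp(-\eta\mu t/4)\norm v+4s/\mu$.

Suppose instead that $\norm v<4s/\mu$. We use Lemma~\ref{lem:contract} with $u=0$, which applies at every point. By~\eqref{eq:cs}, $\norm{g_v(w)-g_0(w)}\le\Lambda\norm v$. Together with~\eqref{eq:pert}, this gives
\[
\norm{w_{t+1}}\le(1-\eta\mu/4)\norm{w_t}+\eta\big(s+(\mu/4+\Lambda)\norm v\big).
\]
Since $w_0=0$, we get $\norm{w_t}\le4s/\mu+(1+4K)\norm v$. Hence $D_t\le(12+16K)s/\mu\le28Ks/\mu$, and~\eqref{eq:dist} is proved.

Combining~\eqref{eq:dist}, \eqref{eq:vnorm} and Lemma~\ref{lem:noise},
\[
F(w_t)-\opt\le8KB_Y^2\exp(-\eta\mu t/2)+CK^3\frac{\zeta^2}\mu+CK^3\frac{b^2}\mu .
\]
The first term is at most $\eps/2$ for $t\ge T$. By~\eqref{eq:vnorm} and $\mu\le B_X^2$ we have $\zeta\le3\omega B_X^2B_Y/\sqrt\mu$, so the second term is at most $\eps/2$ by the choice of $n$. Part (a) now follows from $b^2/\mu\le Ka^2$ and $a^2\le2\opt$.

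For part (b) we may assume $\dn{\bar y}>0$, since otherwise $a=b=0$. Note that $\dn{\bar y}\le a+\sqrt\Lambda\norm v$. If $a\ge\sqrt\Lambda\norm v$, then $\dn{\bar y}\le2a$ and $b^2/\mu\le Ka^2\le4Ka^4/\dn{\bar y}^2$. Otherwise $v\ne0$ and $\dn{\bar y}\le2\sqrt\Lambda\norm v$, so
\[
\frac{b^2}\mu\le\frac{4U^2a^4}{\mu^3\norm v^2}\le16K\Big(\frac U\mu\Big)^2\frac{a^4}{\dn{\bar y}^2}.
\]
This proves the first inequality of (b). For the second, let $V=\E[\mathrm{Var}(y|x)]$. Since $a\le\dn{\bar y}$,
\[
\frac{a^2}{\dn{\bar y}^2}\le\frac{a^2+V}{\dn{\bar y}^2+V}=\frac{2\opt}{\E[y^2]},
\]
and we multiply by $a^2\le2\opt$.
\end{proof}

\begin{remark}\label{rem:unbounded}
Boundedness was used only in Lemma~\ref{lem:sample} and in the inequalities $\dn{\bar y}\le B_Y$ and $\mu\le B_X^2$. Suppose only that $\E\norm x^4\le B_X^4$ and $\E[y^4]\le B_Y^4$. The two inequalities remain true, and Appendix~\ref{app:rest} proves Lemma~\ref{lem:sample} with $\omega=C\delta^{-1}\sqrt{d/n}$. So Theorem~\ref{thm:relu} holds with $d/\delta^2$ in place of $d+\log(2/\delta)$. This covers every isotropic log-concave marginal, including the Gaussian, with $B_X=O(\sqrt d)$ and an absolute constant $C_1$.
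\end{remark}

\section{Lower bounds}\label{sec:lower}
We first show that the excess risk in Theorem~\ref{thm:relu} is not a defect of gradient descent. An SQ algorithm with tolerance $\xi$ submits functions $\psi(x,y)\in[-1,1]$ and receives $\E[\psi]$ up to an adversarial error of at most $\xi$. We allow it to output any predictor $f$, and write $F(f)=\frac12\E[(f(x)-y)^2]$. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:sq}
Let $\sigma$ be ReLU. For every even $k\ge2$ there is $m_k>1$ with the following property. For all $d\ge k$ and $\tau\in(0,1)$ there are two families of distributions with $x\in[-1,1]^{d+1}$, $|y|\le1+m_k$, $\E[y^2]\ge1/12$ and $\Lambda\le1/3$, satisfying Assumption~\ref{as:spread} with absolute constants, such that:
\begin{enumerate}[(a)]
\item in the first family, $\opt\le m_k^2\tau^2$;
\item in the second family, $\opt\le m_k^2\tau/2$ and Assumption~\ref{as:wedge} holds with an absolute constant.
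\end{enumerate}
Fix either family. Suppose an algorithm makes at most $q$ queries of tolerance $\xi$ and, on every member, outputs $f$ with $F(f)\le\opt+\tau^2/2$ with probability at least $2/3$. Then
\[
\frac q{\xi^2}+\frac{m_k^2}\tau\ge\frac23\binom dk .
\]
\end{theorem}

To see the consequence, suppose that $q$ and $1/\xi$ are polynomial in $d,B_X,B_Y,1/\eps$, and that the algorithm guarantees $\opt+o(\opt^2)+\eps$ on the second family as $\opt\to0$, uniformly in $d$. Choose $k$ larger than the degree of $q/\xi^2$ in $d$, with $B_X=\sqrt{d+1}$. Then choose a constant $\tau$ so small that the $o(\opt^2)$ term is at most $\opt^2/m_k^4\le\tau^2/4$, and set $\eps=\tau^2/4$. Letting $d\to\infty$ contradicts the theorem. So the order $\opt^2$ in Theorem~\ref{thm:relu}(b) is optimal.

The same argument with the first family rules out $\opt+o(\opt)+\eps$ under marginal spread alone. So the order in Theorem~\ref{thm:relu}(a) is also optimal, and Assumption~\ref{as:wedge} cannot be dropped from part (b).

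Our second lower bound is specific to gradient descent and matches Theorem~\ref{thm:inc}(a).

\begin{theorem}\label{thm:gdlb}
Let $\kappa>1$, $0<R<\Gamma^2$ and $\eta>0$. There are an activation with slopes in $[1,\kappa]$, a bounded distribution with $d=1$ and $|x|\le1$, and $\eps_0>0$ such that, with probability tending to one as $n\to\infty$, the iterates~\eqref{eq:gd} satisfy $F(w_t)\ge R\cdot\opt_1+\eps_0$ for all $t$.
\end{theorem}

\section{Conclusion and remaining open problems}
For ReLU with normalized labels, gradient descent on the empirical risk has excess risk $O(\opt)$ under marginal spread and $O(\opt^2)$ when the inputs are also anti-concentrated. Efficient SQ algorithms cannot improve either order. For strictly increasing activations, its distribution-free ratio is $(\kappa+\kappa^{-1})^2/4$, and the ratio becomes one for smooth activations at low noise under a moment condition.

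Several questions remain. For isotropic log-concave inputs our sample bound is cubic in $d$, and we do not know whether a nearly linear number of samples suffices for Theorem~\ref{thm:relu}(b). We also do not know the best dependence of $C_1$ on $K$ and $U$. Finally, it would be interesting to find out whether a quadratic excess risk persists for neurons with large bias, or for networks with several hidden units.

\appendix
\section{Detailed comparisons with related work}\label{app:compare}
Table~\ref{tab} lists agnostic guarantees for ReLU. The additive $\eps$ is omitted, and the last row assumes $\E[y^2]=1$. All methods are fully polynomial except the approximation scheme, which takes time $d^{\mathrm{poly}(1/\tau)}$.

\begin{table}[ht]
\centering\small
\caption{Agnostic guarantees for a single ReLU}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm&Marginal&Population risk\\
\midrule
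Gradient descent~\cite{fcg}&bounded, spread&$O(\opt^{1/2})$\\
Convex surrogate~\cite{dgkks}&isotropic log-concave&$O(\opt)$\\
Convex surrogate~\cite{wzdd}&margin and tail conditions&$O(\opt)$\\
Gradient descent~\cite{dktz}&isotropic, spread, density and tail bounds&$O(\opt)$\\
Approximation scheme~\cite{dgkks}&sub-Gaussian&$(1+\tau)\opt$\\
\midrule
Gradient descent (this paper)&bounded, spread&$O(\opt)$\\
Gradient descent (this paper)&bounded, spread, anti-concentrated;&$\opt+O(\opt^2)$\\
&or isotropic log-concave&\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bound proofs}\label{app:lower}
For Theorem~\ref{thm:sq} we hide a parity-like function in a thin band around the kink of a known neuron. The correlation of ReLUs with parities was used for hardness in~\cite{gkk}, and the counting argument is that of Blum et al.~\cite{blum}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{The distributions.} Let $x=(x_0,\dots,x_d)$ have independent coordinates, with $x_1,\dots,x_d$ uniform on $[-1,1]$. In family (b), $x_0$ is also uniform on $[-1,1]$. In family (a), it is an equal mixture of the uniform distributions on $[-1,1]$ and $[-\tau,\tau]$. In (b) the vector $\sqrt3x$ is isotropic and log-concave, so both assumptions hold with absolute constants. The density in (a) is at least half of that in (b), so marginal spread holds there too. In both cases $\Lambda\le1/3$. Let $p=\Pr(|x_0|\le\tau)$, which is $(1+\tau)/2$ in (a) and $\tau$ in (b).

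For $S\subset\{1,\dots,d\}$ of size $k$, define
\[
z_S=\sum_{i\in S}x_i,\qquad h_S(x)=2^{-k}\sum_{s\in\{\pm1\}^S}\Big(\prod_{i\in S}s_i\Big)\,\sigma\Big(\sum_{i\in S}s_ix_i\Big),\qquad\chi_S=\mathrm{sign}(h_S),
\]
where $\mathrm{sign}(0)=0$. The function $\chi_S$ depends only on the coordinates in $S$ and is odd in each of them. So the $\chi_S$ have mean zero and are pairwise orthogonal. Averaging over sign changes gives
\[
c:=\E[\chi_S\,\sigma(z_S)]=\E|h_S|,
\]
which depends only on $k$. At the all-ones vector, $2^kh_S$ is the $k$th finite difference at $j=0$ of the sequence $j\mapsto\sigma(k-2j)$. The second difference of this sequence is $2$ at $j=k/2-1$ and zero elsewhere, so the $k$th difference is $\pm2\binom{k-2}{k/2-1}\ne0$. By continuity, $c>0$.

Put $m_k=1+k/c^2$ and $\lambda=m_k\tau/p\le m_k$. Under $\calD_S$ the label is
\[
y=\sigma(x_0)+\lambda\,\ind(|x_0|\le\tau)\,Z,\qquad Z\in\{\pm1\},\quad\E[Z|x]=\chi_S(x).
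\]
The family consists of all the $\calD_S$. Let $\calD_0$ be defined in the same way with $\E[Z|x]=0$. Write $f^0(x)=\sigma(x_0)$ and $\psi_S=\lambda\ind(|x_0|\le\tau)\chi_S$, and let $F_S$ be the risk under $\calD_S$. Then $\E[y^2]\ge\E[\sigma(x_0)^2]\ge1/12$, and
\[
\opt\le F_S(f^0)=\frac{\lambda^2p}2=\frac{m_k^2\tau^2}{2p}.
\]
This gives the stated bounds on $\opt$. For any $\phi\in L^2$,
\begin{equation}\label{eq:gain}
F_S(f^0+\phi)-F_S(f^0)=\tfrac12\dn\phi^2-\E[\psi_S\phi].
\end{equation}

\emph{A better neuron exists.} Take $t=2\tau/c$ and $\phi=\sigma(x_0+tz_S)-\sigma(x_0)$. Then $\frac12\dn\phi^2\le t^2k/6\le k\tau^2/c^2$. On the band $|x_0|\le\tau$ we have $|\sigma(x_0+tz_S)-t\sigma(z_S)|\le\tau$. Also $\E[\psi_S\,\sigma(x_0)]=0$. Hence
\[
\E[\psi_S\phi]\ge\lambda p\,(tc-\tau)=m_k\tau^2,
\]
and~\eqref{eq:gain} gives $\opt\le F_S(f^0)-\tau^2$.

\emph{One predictor succeeds for few sets.} Suppose that $f=f^0+\phi$ has $F_S(f)\le\opt+\tau^2/2$. Then~\eqref{eq:gain} is at most $-\tau^2/2$, so $\phi\ne0$ and
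\[
\E[\psi_S\phi]\ge\tfrac12\big(\dn\phi^2+\tau^2\big)\ge\tau\dn\phi .
\]
The $\psi_S$ are orthogonal with $\dn{\psi_S}^2\le\lambda^2p$. By Bessel's inequality, a fixed $f$ succeeds for at most $\lambda^2p/\tau^2=m_k^2/p\le m_k^2/\tau$ sets $S$.

\emph{One query exposes few sets.} For a query $\psi$, let $\tilde\psi(x)\in[-1,1]$ be half the difference between its values at $Z=1$ and $Z=-1$. Then $\E_{\calD_S}[\psi]-\E_{\calD_0}[\psi]=\E[\chi_S\tilde\psi]$. By Bessel's inequality, this exceeds $\xi$ in absolute value for at most $1/\xi^2$ sets $S$.

Let the oracle for $\calD_S$ answer $\E_{\calD_0}[\psi]$ whenever that answer is within tolerance. Fix the algorithm's randomness and consider its run on the exact answers for $\calD_0$, stopped after at most $q$ queries. For all but $q/\xi^2$ sets $S$, its run on $\calD_S$ is identical to this one. It therefore succeeds for at most $q/\xi^2+m_k^2/\tau$ sets. Averaging over the randomness completes the proof.
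\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gdlb}]
Let $0<\iota<\min\{1,\kappa^2-1\}$. Let $\sigma(0)=0$, with slope $\kappa$ on $(-\infty,-\iota)\cup(0,\iota)$ and slope $1$ elsewhere. Give each of the examples $(1,-1-\iota)$ and $(-1,-\kappa)$ probability $p\le1/2$, and give the remaining mass to $(0,0)$. Then
\[
F(w)=\frac p2\Big[(\sigma(w)+1+\iota)^2+(\sigma(-w)+\kappa)^2\Big].
\]
On $(0,\iota)$ we have $F'(w)\ge p\kappa\iota>0$. On $(-\iota,0)$ we have $F'(w)\le p(1+\iota-\kappa^2)<0$. The empirical frequencies converge, so with probability tending to one $\nabla\hat F$ has the same signs on these intervals, and $|\nabla\hat F|\le C_\kappa p$ on $(-\iota,\iota)$ for a constant $C_\kappa$ depending only on $\kappa$. Choose $p<\iota/(\eta C_\kappa)$. Every step from this interval then has length less than $\iota$, and it points toward the origin unless it starts there. Hence all iterates stay in $(-\iota,\iota)$.

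Let $u=(\kappa^2-1)/(\kappa^2+1)\in(0,1)$. As $\iota\to0$,
\[
\inf_{|w|<\iota}\frac{F(w)}p\to\frac{1+\kappa^2}2,\qquad\frac{F(u)}p\to\frac{(1+u)^2+\kappa^2(1-u)^2}2=\frac{2\kappa^2}{1+\kappa^2}.
\]
The ratio of these limits is $\Gamma^2>R$, and $\opt_1\le F(u)$. Choosing $\iota$ small, and then $p$ as above, proves the theorem.
\end{proof}

\section{Remaining proofs}\label{app:rest}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Write $\hat\E$ for the sample average. For ReLU,
\[
\nabla\hat F(w)-\nabla F(w)=(\hat\E-\E)\big[xx^\top\ind(w^\top x\ge0)\big]\,w-(\hat\E-\E)\big[yx\,\ind(w^\top x\ge0)\big].
\]
It suffices to bound $\sup|(\hat\E-\E)\psi|$ by $\omega B_X^2$ and $\omega B_XB_Y$, respectively, over the classes
\[
\{(u^\top x)^2\,\ind(w^\top x\ge0)\}\quad\text{and}\quad\{y\,(u^\top x)\,\ind(w^\top x\ge0)\},\qquad\norm u=1,\ w\in\R^d .
\]
These have envelopes $\Phi=\norm x^2$ and $\Phi=|y|\norm x$. Fix a finitely supported probability measure $P$ and $r\in(0,1)$. Take an $r/4$-net of the unit sphere for $u$. Take an $r/2$-net of the halfspace indicators in $L^2$ of the probability measure proportional to $\Phi^2dP$. Homogeneous halfspaces have VC dimension $O(d)$, so both nets can be chosen of size at most $(C/r)^{Cd}$~\cite[Theorem 2.6.4]{vw}. Their products cover the class in $L^2(P)$ at radius $r\norm\Phi_{L^2(P)}$.

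The uniform entropy inequality~\cite[Theorem 2.14.1]{vw} states that $\E\sup|(\hat\E-\E)\psi|$ is at most $C\dn\Phi\,n^{-1/2}\sup_P\int_0^1\sqrt{1+\log\mathcal N_P(r)}\,dr$, where $\mathcal N_P(r)$ is this covering number. Therefore
\[
\E\sup|(\hat\E-\E)\psi|\le C\dn\Phi\sqrt{d/n}.
\]
In the bounded case, the envelopes are at most $B_X^2$ and $B_XB_Y$, and McDiarmid's inequality gives the lemma. Under the moment conditions of Remark~\ref{rem:unbounded}, the same bounds hold for $\dn\Phi$, and Markov's inequality gives the lemma with $\omega=C\delta^{-1}\sqrt{d/n}$.
\end{proof}

\begin{proof}[Verification of the examples following Assumption~\ref{as:wedge}]
If the two indicators differ, then $|v^\top x|\le|(w-v)^\top x|\le B_X\norm{w-v}$. So if $v^\top x/\norm v$ has density at most $A$, the inequality holds with $U=\max\{\mu,2AB_X^3\}$.

Now let $x$ be isotropic and log-concave, so that $\Lambda=1$. Its projections are again isotropic and log-concave. In dimension two, such a density is bounded below by an absolute constant on a centered disc of absolute radius~\cite{lv}, which is Assumption~\ref{as:spread}. In dimension at most three, it is bounded above by $C\exp(-\norm z/C)$~\cite{klt}.

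If $\norm{w-v}\ge\norm v$, the inequality in Assumption~\ref{as:wedge} holds with $U=1$. Otherwise the angle $\theta$ between $w$ and $v$ is acute, with $\sin\theta\le\norm{w-v}/\norm v$. Project on a subspace of dimension two or three that contains $u,v,w$. The indicators differ on a cone that occupies a fraction $\theta/\pi$ of each centered sphere. The expectation is therefore at most
\[
\frac\theta\pi\int\norm z^2\,C\exp(-\norm z/C)\,dz=O\!\left(\frac{\norm{w-v}}{\norm v}\right).\qedhere
\]
\end{proof}

\end{document}
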